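\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,noend,linesnumbered]{algorithm2e}
\SetKwInput{KwData}{Input}
\SetKwInput{KwResult}{Output}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}{Fact}

\newcommand{\OO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\tT}{\widetilde{\Theta}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\Test}{Test}
\DeclareMathOperator{\Peel}{Peel}

\title{Round--Query Trade-offs for Reconstructing Sparse Graphs\\ with a Connected Components Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A connected components (CC) oracle takes a set of vertices of a hidden graph and reports the components of the subgraph that they induce. With this oracle, \textsc{Graph Reconstruction} (GR) on $n$-vertex graphs of bounded degeneracy takes polylogarithmically many adaptive queries, but $\Omega(n^2)$ non-adaptive ones. We determine what happens in between, up to polylogarithmic factors. For randomized algorithms that are given the relevant parameter, we prove the following:
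\begin{enumerate}
\item For graphs of degeneracy at most $d$, where $2\le d<n$, the query complexity of GR in two rounds is $\tT\big(d^2+(d^2n)^{4/7}\big)$.
\item For every constant $d\ge2$ and every $r\ge3$, the query complexity in $r$ rounds is $\tT\big(n^{1/(2r-2)}\big)$. In particular, $\Theta(\log n/\log\log n)$ rounds are necessary and sufficient for a polylogarithmic number of queries.
\item For graphs with no subdivision of $K_t$, two rounds and $\OO(t^6\log n)$ queries suffice. For planar graphs, and for every constant $t\ge4$, both the number of rounds and the order of the number of queries are optimal.
\end{enumerate}
\end{abstract}

\section{Introduction}

In \textsc{Graph Reconstruction} (GR), an algorithm knows the vertices of a \emph{hidden graph} and has to find its edges by questioning an \emph{oracle}. The difficulty of the task depends heavily on the oracle. Well-studied ones detect an edge within a set \cite{Abasi19,Angluin08}, report distances \cite{Buraczewski26,Kannan18}, return a maximal independent set \cite{Konrad25,Michel25}, or count connected components \cite{Black25}.

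Harviainen and Parviainen \cite{HP25} introduced the \emph{connected components} (CC) \emph{oracle}, which lists the components of the subgraph induced by a queried set. It is motivated by structure learning in Markov networks \cite{Korhonen24}, where one CC query amounts to all pairwise independence tests with a common conditioning set. They showed that sparse graphs need very few such queries. Their randomized algorithms use $\OO(\Delta^2\log n)$ queries for maximum degree $\Delta$, $\OO(k^2\log n)$ queries for treewidth $k$, and $\OO(d^2\log^2n)$ queries for degeneracy $d$, the most general of the three parameters.

\medskip\noindent
{\bf Rounds of adaptivity.} These algorithms differ greatly in how often they have to wait for answers. When the parameter is known, the first uses one round of queries, the second two, and the third up to about $\log_2 n$. Some waiting is unavoidable: an example of Black et al.\ \cite{Black25} forces $\Omega(n^2)$ queries in one round already for treewidth two \cite[Corollary~22]{HP25}. As Harviainen and Parviainen point out, a second round thus takes the complexity for bounded treewidth all the way from $n^2$ to $\log n$.

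We ask whether this collapse happens for all sparse graphs, and if not, how much each round is worth. For constant degeneracy, the best two-round bound that we know of is $\OO(n\log^2n)$ \cite[Theorem~1.4]{Black25}. Raising the degree threshold in the algorithm of \cite{HP25} gives $\tO(n^{2/r})$ queries in $r$ rounds. We know of no earlier lower bound that separates two rounds of CC queries from unlimited adaptivity.

\medskip\noindent
{\bf Our contributions.} We determine the randomized query complexity, up to polylogarithmic factors, for every constant degeneracy bound $d\ge2$ and every number of rounds. For $r=1,2,3,4,5,\dots$ rounds it is
\[
n^2,\qquad n^{4/7},\qquad n^{1/4},\qquad n^{1/6},\qquad n^{1/8},\qquad\dots,
\]
where the first entry was known and the general term for $r\ge3$ is $n^{1/(2r-2)}$. Hence there is no collapse. For every constant $r$, one more round saves a polynomial factor, and a polylogarithmic number of queries takes $\Theta(\log n/\log\log n)$ rounds (Corollary~\ref{cor:rounds}). For two rounds, our bounds match for growing $d$ as well. Tables~\ref{table:ub} and~\ref{table:lb} list the precise statements.

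We also show that the collapse reaches far beyond bounded treewidth. Two rounds and $\OO(\log n)$ queries suffice for every class that excludes a fixed topological minor (Theorem~\ref{thm:top}). This covers bounded degree and bounded treewidth by a single argument, although with a worse dependence on the parameter than in \cite{HP25}. It also covers planar graphs, for which \cite{HP25} gives $\OO(\log^2n)$ queries in $\OO(\log n)$ rounds.

\begin{table}[t]
\centering
\caption{Our upper bounds. The algorithms are randomized and are given $t$ or $d$.}\label{table:ub}
\begin{tabular}{cccc}
\toprule
Result & Hidden graph & Rounds & Queries\\
\midrule
Theorem~\ref{thm:top} & no subdivision of $K_t$ & $2$ & $\OO(t^6\log n)$\\
Theorem~\ref{thm:two} & $d$-degenerate & $2$ & $\OO\big((d^2+(d^2n)^{4/7})\log^2n\big)$\\
Theorem~\ref{thm:many} & $d$-degenerate, $d$ constant & $r\ge3$ & $\OO\big(n^{1/(2r-2)}\log^5n\big)$\\
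\bottomrule
\end{tabular}
\end{table}

\begin{table}[t]
\centering
\caption{Our lower bounds, for randomized algorithms with success probability $2/3$. The term $d^2$ is from \cite{HP25}.}\label{table:lb}
\begin{tabular}{cccc}
\toprule
Result & Hidden graph & Rounds & Queries\\
\midrule
Theorem~\ref{thm:lbtwo} & $d$-degenerate, $2\le d<n$ & $2$ & $\Omega\big(d^2+(d^2n/\log n)^{4/7}\big)$\\
Theorem~\ref{thm:lbmany} & $2$-degenerate & $r\ge3$ & $\Omega\big(n^{1/(2r-2)}/(r\sqrt{\log n})\big)$\\
\bottomrule
\end{tabular}
\end{table}

The exponents come from the cost of hiding one part of a graph behind another. Suppose that a query includes each vertex with probability $p$. If we attach about $p^{-2}|U|$ new vertices to random pairs in a large set $U$, then the queried part of $U$ falls into one component, whatever the edges inside $U$ are. An algorithm with $q$ queries cannot reach most vertices at a density much below $1/q$. Nested masks therefore buy one round for each factor of about $q^2$ in size, which gives the lower bound. The algorithms rest on a converse (Lemma~\ref{lem:paths}): no graph of bounded degeneracy hides vertices more cheaply. This lets us remove many successive layers of low-degree vertices in a single round.

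Two rounds do not follow the general formula. From three rounds on, an early round can collect a sample of high-degree vertices, against which the next round measures all the others. With two rounds there is no time to use such a sample, and the exponent is $4/7$ instead of $1/2$.

\section{Notation and Preliminaries}

The hidden graph is $G=(V,E)$, and $n=|V|$ is assumed to be large. A CC query on $Q\subseteq V$ returns the partition of $Q$ into the components of the induced subgraph $G[Q]$. We write $\deg(v,T)$ for the number of neighbors of $v$ in $T$, and $\Delta(A)$ for the maximum degree of $G[A]$. A \emph{$p$-random subset} of $U$ contains each element of $U$ independently with probability $p$. The symbols $\tO$ and $\tT$ hide factors polylogarithmic in $n$.

A graph is \emph{$d$-degenerate} if each of its nonempty subgraphs has a vertex of degree at most $d$. Equivalently, it has an acyclic orientation with all out-degrees at most $d$. A \emph{subdivision of $K_t$} consists of $t$ branch vertices joined pairwise by internally disjoint paths that pass through no branch vertex.

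An \emph{$r$-round algorithm} submits $r$ batches of queries, each chosen using only the answers to earlier batches. We count the total number of queries in the worst case. Our algorithms succeed \emph{with high probability}, meaning probability $1-\OO(1/n)$. Each of them calls polylogarithmically many subroutines that fail with probability $\OO(n^{-3})$, so in the analysis we assume that no call fails.

We use the following consequence of the Chernoff bounds.

\begin{fact}\label{fact:chernoff}
Let $0<\theta\le1/4$, and perform $\lceil12\ln(n)/\theta\rceil$ independent trials with success probability $f$. Except with probability $n^{-4}$, the fraction of successes is at most $2\theta$ if $f\le\theta$, and exceeds $2\theta$ if $f\ge4\theta$.
\end{fact}

The last round of our algorithms for bounded degeneracy is an asymmetric version of the sampling procedure of \cite{Konrad25,HP25}.

\begin{definition}[Block]
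A \emph{block} is a pair $(A,B)$ of possibly overlapping vertex sets, together with known bounds $a,b\ge1$ such that $\Delta(A)\le a$ and $\deg(u,B)\le b$ for all $u\in A$. Its \emph{cost} is $ab$. It \emph{covers} the pairs $uv$ with $u\in A$ and $v\in B$.
\end{definition}

\begin{lemma}\label{lem:block}
One round of $\OO(ab\log n)$ queries determines which of the pairs covered by a block are edges, except with probability $n^{-3}$.
\end{lemma}
\begin{proof}
Query the union of a $1/(4a)$-random subset of $A$ and an independent $1/(4b)$-random subset of $B$. Let $uv$ be a non-edge with $u\in A$ and $v\in B$. The query contains both vertices with probability at least $1/(16ab)$. Independently of this, it avoids all neighbors of $u$ with probability at least $1/2$. If both events occur, $u$ and $v$ are reported in different components. After $\lceil160ab\ln n\rceil$ repetitions, this has happened except with probability $n^{-5}$. It never happens for an edge.
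\end{proof}

\section{Algorithms}

We begin with the classes for which two rounds are enough, and then turn to degeneracy.

\subsection{Excluded Topological Minor}

We keep the plan of the treewidth algorithm of \cite{HP25}: random queries produce a sparse supergraph $G^+$ of $G$, and a second round prunes it. There, $G^+$ is sparse because of the small separators in a tree decomposition. Planar graphs need not have such separators, so we argue differently.

\begin{fact}[\cite{BT98,KS96}]\label{fact:top}
There is an absolute constant $c$ such that every graph of average degree at least $ct^2$ contains a subdivision of $K_t$.
\end{fact}

Let $Q$ be a $t^{-2}$-random subset of $V$. Call a pair $uv$ \emph{sticky} if $u$ and $v$ lie in different components of $G[Q\cup\{u,v\}]$ with probability less than $t^{-2}$. We turn sticky pairs into disjoint paths by a random coloring, a device familiar from the study of sunflowers \cite{ALWZ21}.

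\begin{lemma}\label{lem:sticky}
If $G$ has no subdivision of $K_t$, then the sticky pairs form a graph of degeneracy at most $4ct^2$.
\end{lemma}
\begin{proof}
Let $S\subseteq V$ span $s$ sticky pairs. It suffices to prove $s\le2ct^2|S|$. Introduce one color for each pair $\{i,j\}\subseteq\{1,\dots,t\}$. Every vertex of $G$ independently receives at most one color, each with probability $t^{-2}$, and so it stays uncolored with some probability $\rho\ge1/2$. Define a graph $J$ on the uncolored vertices of $S$. Two of them are adjacent if, for every color, $G$ has a path between them whose internal vertices all have that color.

We claim that $J$ has no subdivision of $K_t$. Suppose that it has one, with paths $P_{ij}$. Replace each edge of $P_{ij}$ by a path of $G$ with internal vertices of color $\{i,j\}$. This gives a walk between the ends of $P_{ij}$, whose other vertices are internal to $P_{ij}$ or have color $\{i,j\}$. Different walks thus meet only in common ends. Shortening them to paths yields a subdivision of $K_t$ in $G$, a contradiction.

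By Fact~\ref{fact:top}, $|E(J)|\le ct^2|V(J)|/2$ for every outcome. A sticky pair in $S$ is an edge of $J$ with probability at least $\rho^2\big(1-\binom t2t^{-2}\big)\ge\rho^2/2$. Taking expectations gives $\rho^2s/2\le ct^2\rho|S|/2$, and hence $s\le2ct^2|S|$.
\end{proof}

\begin{lemma}\label{lem:prune}
Given a $D$-degenerate supergraph $G^+$ of $G$, where $D\ge1$, one round of $\OO(D^2\log n)$ queries finds $G$ except with probability $n^{-3}$.
\end{lemma}
\begin{proof}
Orient $G^+$ acyclically with out-degrees at most $D$. Draw a $1/(4D)$-random set $R\subseteq V$, and query the set $Q$ of those vertices of $R$ that have at most one out-neighbor in $R$. In an acyclic orientation, every cycle has a vertex with two outgoing cycle edges, so $G^+[Q]$ is a forest. An edge of $G^+[Q]$ therefore belongs to $G$ exactly when its ends are reported in the same component.

An edge $uv$ of $G^+$ lies within $Q$ if $R$ contains $u$ and $v$ but no further out-neighbor of either. This has probability at least $1/(32D^2)$. Thus $\lceil160D^2\ln n\rceil$ repetitions settle all edges of $G^+$ with the stated probability.
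\end{proof}

\begin{theorem}\label{thm:top}
Given $t\ge3$, a two-round randomized algorithm solves GR on graphs with no subdivision of $K_t$ using $\OO(t^6\log n)$ CC queries, with high probability.
\end{theorem}
\begin{proof}
In the first round, query $\lceil5t^6\ln n\rceil$ independent $t^{-2}$-random subsets of $V$. Let $G^+$ consist of the pairs that are never reported in different components. It contains $G$. Each query separates a given non-sticky pair with probability at least $t^{-4}\cdot t^{-2}$, so except with probability $n^{-3}$ all edges of $G^+$ are sticky. By Lemmas~\ref{lem:sticky} and~\ref{lem:prune}, a second round of $\OO(t^4\log n)$ queries finds $G$.
\end{proof}

\subsection{Bounded Degeneracy}

For the rest of this section, $G$ is $d$-degenerate with $d\ge1$. For the analysis only, we fix an acyclic orientation of $G$ with out-degrees at most $d$.

Such a graph can be taken apart by repeatedly removing all vertices of low degree, as in \cite{BE10,HP25}. The algorithm of \cite{HP25} spends a round on each layer, because it leaves the removed vertices out of later queries. We keep them in the queries and bound the number of false connections that they cause.

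\subsubsection{Peeling in One Round}

Say that $v$ is \emph{linked to $T$ in $Q$} if the component of $v$ in $G[Q\cup\{v\}]$ contains a vertex of $T\setminus\{v\}$. For a random set $Q$, let $f_Q(v,T)$ be the probability of this event. The next lemma applies in particular to a $p$-random subset, with $w\equiv1$. We write $w(U)=\sum_{x\in U}w(x)$.

\begin{lemma}\label{lem:paths}
Let $U\subseteq V$, $0<p\le1/(2d)$, and $w\colon U\to[0,1]$. Let $Q$ be a random subset of $U$ such that $\Pr(I\subseteq Q)\le w(x)p^{|I|}$ whenever $x\in I\subseteq U$. Then, for all $S\subseteq T\subseteq U$,
\begin{align}
\sum_{v\in S}f_Q(v,T)&\le3dp|T|+2d^2p^2w(U),\label{eq:first}\\
\sum_{v\in S}f_Q(v,T)&\le3dp|T|+dp^2\sum_{v\in S}\deg(v,U)+2d^3p^3|U|.\label{eq:second}
\end{align}
\end{lemma}
\begin{proof}
If $v$ is linked to $T$, there is a path $v=v_0,v_1,\dots,v_\ell$ with $\ell\ge1$, $v_\ell\in T$, and $v_1,\dots,v_\ell\in Q$. Let $j$ be the largest index such that $v_j\to v_{j-1}\to\dots\to v_0$ is a directed path. We bound the expected number of vertices $v\in S$ in each case.

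If $j=0$, then $v$ has an out-neighbor in $Q$. This contributes at most $dp|S|\le dp|T|$.

If $j=\ell$, then the whole path is directed and starts in $T$. There are at most $d^\ell|T|$ such paths of length $\ell$, so this contributes at most $|T|\sum_{\ell\ge1}(dp)^\ell\le2dp|T|$.

Otherwise, $x=v_j$ has both $v_{j-1}$ and $v_{j+1}$ as out-neighbors. Given $x$ and $j$, there are at most $d^{j+1}$ choices for $v_0,\dots,v_{j+1}$. For each choice, $v_1,\dots,v_{j+1}$ all lie in $Q$ with probability at most $w(x)p^{j+1}$. The values $j\ge2$ thus contribute at most
\[
w(U)\sum_{j\ge2}(dp)^{j+1}\le2d^3p^3w(U)\le d^2p^2w(U).
\]
The value $j=1$ contributes at most $dp^2\sum_{v\in S}\sum_{x\in U\colon x\to v}w(x)$. This is bounded both by $d^2p^2w(U)$ and by $dp^2\sum_{v\in S}\deg(v,U)$. Adding the contributions proves both inequalities.
\end{proof}

When all degrees in $U$ are small, the dependence on $|U|$ disappears. The eigenvalue bound in the following proof is due to Hayes \cite{Hayes06}.

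\begin{lemma}\label{lem:spectral}
Suppose that $\Delta(U)\le D$ and $16dDp^2\le1$, and let $Q$ be a $p$-random subset of $U$. Then $\sum_{v\in T}f_Q(v,T)\le(2dp+8dDp^2)|T|$ for every $T\subseteq U$.
\end{lemma}
\begin{proof}
The adjacency matrix of $G[U]$ is $\mathbf A=\mathbf M+\mathbf M^{\top}$, where $\mathbf M$ is the matrix of the orientation. The row sums of $\mathbf M$ are at most $d$ and its column sums are at most $D$. In the spectral norm, this gives $\|\mathbf M\|\le\sqrt{dD}$ and $p\|\mathbf A\|\le2p\sqrt{dD}\le1/2$. A union bound over paths shows that the sum is at most $\sum_{\ell\ge1}p^\ell\,\mathbf 1_T^{\top}\mathbf A^\ell\mathbf 1_T$. The first term is at most $2dp|T|$, because $T$ spans at most $d|T|$ edges. The others add up to at most $2(p\|\mathbf A\|)^2|T|\le8dDp^2|T|$.
\end{proof}

Call $(p,\tau)$ \emph{admissible} if $1/p$ is an integer, $\tau\ge6d$, and $p\tau\le1/8$. Algorithm~\ref{alg:test} looks for vertices with $\OO(\tau)$ neighbors in a target set $T$. Its queries depend on the ground set $U$ but not on $T$. The target may therefore be computed from \emph{other queries of the same round}. Every call uses fresh randomness.

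\begin{algorithm}[ht]
\caption{$\Test(U,T,p,\tau)$}\label{alg:test}
\KwData{A ground set $U$, a target $T\subseteq U$, admissible $(p,\tau)$}
\KwResult{A set $S\subseteq T$ of rejected vertices}
\For{$\lceil12\ln(n)/(p\tau)\rceil$ \textup{repetitions}}{
Assign each vertex of $U$ to one of $1/p$ parts uniformly and independently\;
Query every part\;
}
\Return the vertices of $T$ that are linked to $T$ in their own part in more than a $2p\tau$ fraction of the repetitions\;
\end{algorithm}

\begin{lemma}\label{lem:test}
Algorithm~\ref{alg:test} makes $\OO(p^{-2}\tau^{-1}\log n)$ queries. If $T$ is independent of its random partitions, then except with probability $n^{-3}$ the output $S$ has the following properties.
\begin{enumerate}
\item[(i)] Every $v\in T\setminus S$ has $\deg(v,T)\le8\tau$.
\item[(ii)] $|S|\le(3d|T|+2d^2p|U|)/\tau$.
\item[(iii)] At most $(6d|T|+4d^3p^2|U|)/\tau$ vertices $v\in S$ have $\deg(v,U)\le\tau/(2dp)$.
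\item[(iv)] If $\Delta(U)\le D$ and $16dDp^2\le1$, then $|S|\le(2d+8dDp)|T|/\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
The part containing $v$ is distributed as $Q\cup\{v\}$ for a $p$-random subset $Q$ of $U$. By Fact~\ref{fact:chernoff}, with the stated probability we have $f_Q(v,T)>p\tau$ for all $v\in S$ and $f_Q(v,T)<4p\tau$ for all $v\in T\setminus S$.

One neighbor in $Q\cap T$ suffices for a link. For $v\in T\setminus S$, we thus get $\ee^{-p\deg(v,T)}\ge1-4p\tau\ge\ee^{-8p\tau}$, using $4p\tau\le1/2$. This proves (i). Every $S'\subseteq S$ satisfies $p\tau|S'|\le\sum_{v\in S'}f_Q(v,T)$. With $S'=S$, inequality~\eqref{eq:first} gives (ii) and Lemma~\ref{lem:spectral} gives (iv). For the set $S'$ in (iii), the middle term of~\eqref{eq:second} is at most $p\tau|S'|/2$, and rearranging gives (iii).
\end{proof}

The procedure $\Peel(U,T_0,p,\tau)$ computes
\[
T_j=\Test(U,T_{j-1},p,\tau)\qquad\text{for }j=1,\dots,h,\quad\text{where }h=\lceil\log_2n\rceil+1.
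\]
We call the sets $L_j=T_{j-1}\setminus T_j$ its \emph{layers} and $T_h$ its \emph{residue}. The ground set never changes, so all queries fit in one round.

\begin{lemma}\label{lem:peel}
$\Peel(U,T_0,p,\tau)$ makes $\OO(p^{-2}\tau^{-1}\log^2n)$ queries. If none of its tests fails, then the following hold.
\begin{enumerate}
\item[(a)] Every $v\in L_j$ has $\deg(v,T_{j-1})\le8\tau$. Hence the pairs $(L_j,T_{j-1})$ are blocks of cost $\OO(\tau^2)$, and they cover all pairs in $T_0$ that are not inside the residue.
\item[(b)] The residue has at most $8d^2p|U|/\tau$ vertices.
\item[(c)] If $\Delta(U)\le D$, $16dDp^2\le1$, and $\tau\ge4d+16dDp$, then the residue is empty.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is Lemma~\ref{lem:test}(i). Put $y=4d^2p|U|/\tau$. As $\tau\ge6d$, Lemma~\ref{lem:test}(ii) gives $|T_j|\le(|T_{j-1}|+y)/2$, and so $|T_h|\le1/2+y$. An integer with this property is at most $2y$, proving (b). In the setting of (c), Lemma~\ref{lem:test}(iv) gives $|T_j|\le|T_{j-1}|/2$.
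\end{proof}

\subsubsection{Two Rounds}

\begin{theorem}\label{thm:two}
Given $d$, a two-round randomized algorithm solves GR on $d$-degenerate graphs using $\OO\big((d^2+(d^2n)^{4/7})\log^2n\big)$ CC queries, with high probability.
\end{theorem}
\begin{proof}
Let $q$ be the least power of $16$ with $q\ge\max\{8^4,36d^2,(d^2n)^{4/7}\}$. Then $(q^{-3/4},q^{1/2})$ is admissible. The first round runs $\Peel(V,V,q^{-3/4},q^{1/2})$ with $\OO(q\log^2n)$ queries. Its residue $T$ has at most $8d^2nq^{-5/4}\le8\sqrt q$ vertices, so $(T,T)$ is a block of cost $\OO(q)$. Together with Lemma~\ref{lem:peel}(a), this gives $\OO(\log n)$ blocks of cost $\OO(q)$ that cover all pairs. The second round applies Lemma~\ref{lem:block} to each of them.
\end{proof}

\subsubsection{Three or More Rounds}

\begin{theorem}\label{thm:many}
For every constant $d$ and every $r\ge3$, an $r$-round randomized algorithm solves GR on $d$-degenerate graphs using $\OO\big(n^{1/(2r-2)}\log^5n\big)$ CC queries, with high probability. The hidden constant depends only on $d$.
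\end{theorem}

In this subsection, hidden constants may depend on $d$. We may assume $r\le\lceil\log_2n\rceil$, since $n^{1/(2r-2)}$ is already bounded at this value. Let $q$ be the least power of $2^{24}$ that is at least $n^{1/(2r-2)}$ and at least a sufficiently large constant. All parameter pairs below are then admissible, and all satisfy $p^{-2}\tau^{-1}=\OO(q)$. So each test takes $\OO(q\log n)$ queries, and each peeling takes $\OO(q\log^2n)$.

Our goal is to cover all pairs by blocks of total cost $\tO(q)$ within $r-1$ rounds. We start with the decomposition computed by Algorithm~\ref{alg:layers}.

\begin{algorithm}[ht]
\caption{Decomposing the hidden graph in $r-2$ rounds.}\label{alg:layers}
\KwData{The vertex set $V$ and the parameters $d$, $r$, $q$}
\KwResult{Sets $U\supseteq W\supseteq H$ and an ordered partition of $V\setminus H$ into layers}
$U\gets V$\;
\For{\textup{each of the rounds} $1,\dots,r-3$}{
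$U\gets$ residue of $\Peel(U,U,1/(8dq),dq)$; call its layers \emph{early}\;
}
In round $r-2$: $W\gets$ residue of $\Peel(U,U,q^{-7/8},q^{3/4})$; call its layers \emph{middle}\;
In round $r-2$: $H\gets$ residue of $\Peel(U,W,1/(8dq),dq)$; call its layers \emph{late}\;
\end{algorithm}

By Lemma~\ref{lem:peel}(b), each iteration of the loop shrinks $U$ by a factor of at least $q^2$. Since $n\le q^{2r-2}$, the same lemma shows that the final sets satisfy
\begin{equation}\label{eq:sizes}
|U|\le q^4,\qquad|W|=\OO(q^{19/8}),\qquad|H|\le q^2.
\end{equation}
For a layer $L$ of Algorithm~\ref{alg:layers}, let $L^+$ be the union of $L$, all subsequent layers, and $H$. By Lemma~\ref{lem:peel}(a), every $v\in L$ satisfies
\begin{equation}\label{eq:degrees}
\deg(v,L^+)=\begin{cases}\OO(q)&\text{if $L$ is early or late,}\\ \OO(q^{3/4})&\text{if $L$ is middle.}\end{cases}
\end{equation}
The blocks $(L,L^+)$ are too expensive as they stand, so we split the layers further.

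\begin{lemma}\label{lem:split}
Let $(\alpha,\gamma)$ be one of $(1,\frac13)$, $(\frac34,\frac14)$, and $(\frac13,0)$, and let $C\ge1$ be a constant. Given a set $L$ with $\Delta(L)\le Cq^\alpha$, one peeling partitions $L$ into $\OO(\log n)$ sets $A$ with $\Delta(A)=\OO(q^\gamma)$.
\end{lemma}
\begin{proof}
Put $D=Cq^\alpha$, $p=q^{\gamma-\alpha}$, and $\tau=6d+16dDp=\Theta(q^\gamma)$. Both $p\tau$ and $Dp^2$ are $\OO(q^{2\gamma-\alpha})$, and $2\gamma<\alpha$. Thus $(p,\tau)$ is admissible and Lemma~\ref{lem:peel}(c) applies to $\Peel(L,L,p,\tau)$. Its layers are the required sets. Finally, $p^{-2}\tau^{-1}=\OO(q^{2\alpha-3\gamma})=\OO(q)$.
\end{proof}

The next three lemmas deal with the pairs not inside $W$, those inside $H$, and the rest. Each of them makes $\OO(\log^3n)$ calls to $\Peel$ and $\OO(q\log^2n)$ further queries, all in rounds $r-2$ and $r-1$.

\begin{lemma}\label{lem:outside}
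After round $r-1$, we know $\OO(\log^4n)$ blocks of cost $\OO(q)$ that cover all pairs not inside $W$.
\end{lemma}
\begin{proof}
The $\OO(\log^2n)$ early layers are known after round $r-3$. Split them by Lemma~\ref{lem:split} with $(1,\frac13)$ in round $r-2$, and split the resulting sets with $(\frac13,0)$ in round $r-1$. This produces $\OO(\log^4n)$ sets $A$ with $\Delta(A)=\OO(1)$. In round $r-1$, also split the middle layers with $(\frac34,\frac14)$. By~\eqref{eq:degrees}, each final piece $A$ of an early or middle layer $L$ gives a block $(A,L^+)$ of cost $\OO(q)$. A pair not inside $W$ is covered by the block of an endpoint whose layer comes first.
\end{proof}

The set $H$ may have $q^2$ vertices, whereas Theorem~\ref{thm:two} handles only about $q^{7/4}$. To bridge the gap, we spend part of round $r-2$ on a sample of $H$ that favors vertices of high degree.

\begin{lemma}\label{lem:inside}
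After round $r-1$, we know $\OO(\log n)$ blocks of cost $\OO(q)$ that cover all pairs inside $H$, and a partition of $H$ into $\OO(\log n)$ sets $A$ with $\Delta(A)=\OO(\sqrt q)$.
\end{lemma}
\begin{proof}
In round $r-1$, run $\Peel(H,H,q^{-3/4},q^{1/2})$. Its residue $T'$ has $\OO(q^{3/4})$ vertices. In the same round, compute $T=\Test(H,T',q^{-3/4},q^{1/2})$. The layers of this peeling and the set $T'\setminus T$ induce maximum degree $\OO(\sqrt q)$. Their blocks, including $(T'\setminus T,T')$, cover all pairs in $H$ that are not inside $T$. It remains to find $Z\subseteq T$ with
\begin{equation}\label{eq:goal}
|Z|=\OO(\sqrt q)\qquad\text{and}\qquad\deg(v,T)=\OO(\sqrt q)\quad\text{for all }v\in T\setminus Z.
\end{equation}
Then the blocks $(T\setminus Z,T)$ and $(Z,Z)$ complete the cover, and $T\setminus Z$ and $Z$ complete the partition.

For the analysis, let $K=\{v\in H\colon\deg(v,H)>q^{5/4}/(2d)\}$. Lemma~\ref{lem:test}(iii) gives
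\begin{equation}\label{eq:light}
|T\setminus K|\le\big(6d|T'|+4d^3q^{-3/2}|H|\big)/\sqrt q=\OO(q^{1/4}).
\end{equation}

\emph{The experiment.} Put $\pi=q^{-5/4}$, $M=q^{3/4}$, and $\sigma=M\pi=q^{-1/2}$. In round $r-2$, query independent $\pi$-random subsets $Q_1,\dots,Q_M$ of $U$. After that round we know $H$, so we can compute
\[
Y_j=\{x\in Q_j\cap H\colon x\text{ is linked to $H$ in }Q_j\}\qquad\text{and}\qquad R=Y_1\cup\dots\cup Y_M.
\]
In round $r-1$, assign the vertices of $H$ uniformly and independently to $q$ parts, and query the union of each part with $R$. The query for the part of a vertex $v$ is distributed as $Q\cup\{v\}$, where $Q=R\cup P$ and $P$ is an independent $1/q$-random subset of $H$.

We run $\OO(\log n)$ independent copies of this experiment in parallel. Their randomness plays no role in computing $U$, $H$, and $T$, so we regard these sets as fixed. By Fact~\ref{fact:chernoff} with $\theta=1/(128d)$, we obtain a set $Z\subseteq T$ such that
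\begin{equation}\label{eq:Z}
f_Q(v,T)>\frac1{128d}\quad\text{for }v\in Z,\qquad f_Q(v,T)<\frac1{32d}\quad\text{for }v\in T\setminus Z.
\end{equation}

\emph{Vertices outside $Z$ have low degree.} Suppose that $v\in T$ has a set $J$ of $\sqrt q$ neighbors in $T\cap K$. Each $Q_j$ meets $J$ with probability at least $\pi|J|/2=1/(2M)$. Condition on a nonempty value of $Q_j\cap J$, and take a vertex $u$ in it. As $u\in K$, it has at least $q^{5/4}/(2d)-\sqrt q\ge1/(4d\pi)$ neighbors in $H\setminus J$. With probability at least $1-\ee^{-1/(4d)}\ge1/(8d)$, one of them is in $Q_j$, and then $u\in Y_j$. So the sets $Y_j$ meet $J$ independently, each with probability at least $1/(16dM)$. It follows that
\[
f_Q(v,T)\ge\Pr(R\cap J\ne\emptyset)\ge1-\ee^{-1/(16d)}\ge\frac1{32d},
\]
and hence $v\in Z$. Together with~\eqref{eq:light}, this proves the degree bound in~\eqref{eq:goal}.

\emph{The set $Z$ is small.} For $x\in H$, let $\phi(x)=f_{Q_1}(x,H)$, so that $\Pr(x\in Y_j)=\pi\phi(x)$. By~\eqref{eq:first} and~\eqref{eq:sizes},
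\[
\sum_{x\in H}\phi(x)\le3d\pi|H|+2d^2\pi^2|U|=\OO(q^{3/2}).
\]
We check the hypothesis of Lemma~\ref{lem:paths} for $Q$. Let $x\in I\subseteq H$ with $|I|=\ell+1$. The vertices of $H$ belong to $P\cup Q_1\cup\dots\cup Q_M$ independently, each with probability at most $\sigma^2+\sigma\le2\sigma$. If $I\subseteq Q$, then $I$ lies in this union, and in addition one of the following holds.
\begin{itemize}
\item We have $x\in P$. This case has probability at most $\sigma^2(2\sigma)^\ell$.
\item For some $j$, we have $x\in Y_j$ and $I\setminus\{x\}\subseteq P\cup\bigcup_{i\ne j}Q_i$. These two events are independent, so this case has probability at most $M\pi\phi(x)(2\sigma)^\ell=\sigma\phi(x)(2\sigma)^\ell$.
\item Some $Q_j$ contains $x$ and another vertex of $I$. This case has probability at most $M\ell\pi^2(2\sigma)^{\ell-1}\le\ell\sigma^2(2\sigma)^\ell$, because $\pi\le\sigma^2$.
\end{itemize}
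Since $\ell+1\le2^\ell$, we get
\[
\Pr(I\subseteq Q)\le\sigma(2\sigma)^\ell\big(\phi(x)+(\ell+1)\sigma\big)\le w(x)(4\sigma)^{|I|},\qquad\text{where }w(x)=\frac{\phi(x)+\sigma}4.
\]
Here $w(H)=\OO(q^{3/2}+\sigma q^2)=\OO(q^{3/2})$. Inequality~\eqref{eq:first} with ground set $H$ and $p=4\sigma$ now yields
\[
\sum_{v\in T}f_Q(v,T)=\OO\big(\sigma|T|+\sigma^2q^{3/2}\big)=\OO(\sqrt q).
\]
By~\eqref{eq:Z}, $|Z|=\OO(\sqrt q)$.
\end{proof}

\begin{lemma}\label{lem:rest}
After round $r-1$, we know $\OO(\log^2n)$ blocks of cost $\OO(q\log n)$ that cover all pairs inside $W$ but not inside $H$.
\end{lemma}
\begin{proof}
All queries in this proof are made in round $r-1$. First run $\Peel(W,W,q^{-3/4},q^{1/2})$. Its blocks cover the pairs of $W$ that are not inside its residue $T$, and $|T|=\OO(q^{19/8-5/4})=\OO(q^{9/8})$.

Next, for every late layer $L$, run $\Test(L^+,T\cap L^+,q^{-5/6},q^{2/3})$, and let $Z_L$ be the set of rejected vertices that lie in $L$. By~\eqref{eq:degrees}, these vertices have $\OO(q)$ neighbors in the ground set, which is below the threshold $q^{3/2}/(2d)$ of Lemma~\ref{lem:test}(iii). Therefore
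\[
|Z_L|=\OO\big((q^{9/8}+q^{-5/3}q^{19/8})/q^{2/3}\big)=\OO(q^{11/24}),
\]
and the union $Z$ of all sets $Z_L$ has $\OO(\sqrt q\log n)$ vertices.

Finally, use Lemma~\ref{lem:split} to split each late layer $L$ into sets $A$ with $\Delta(A)=\OO(q^{1/3})$. By Lemma~\ref{lem:test}(i), each $\big((A\cap T)\setminus Z,\,T\cap L^+\big)$ is a block of cost $\OO(q^{1/3}\cdot q^{2/3})$. These blocks cover every pair that is inside $T$, is not inside $H$, and has no endpoint in $Z$.

The pieces of the late layers and the sets from Lemma~\ref{lem:inside} partition $W$ into $\OO(\log^2n)$ sets $A$ with $\Delta(A)=\OO(\sqrt q)$. The blocks $(A,Z)$ cost $\OO(q\log n)$ each and cover the remaining pairs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Run Algorithm~\ref{alg:layers} and the procedures of Lemmas~\ref{lem:outside}--\ref{lem:rest}. Every ground set, and every sample $R$, is known before the round in which it is used. Only the targets depend on answers from the current round. This takes $r-1$ rounds and $\OO(q\log^5n)$ queries, and it yields blocks of total cost $\OO(q\log^4n)$ that cover all pairs. Round $r$ applies Lemma~\ref{lem:block} to every block. Since $q=\OO(n^{1/(2r-2)})$, the bound follows.
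\end{proof}

\section{Lower Bounds}

Throughout this section, an algorithm must succeed with probability at least $2/3$ on every graph of the class in question. By Yao's principle, it suffices to find a distribution on which every deterministic algorithm does worse. We regard such an algorithm as respecting its limits on rounds and queries for every sequence of answers, including incorrect ones.

Our constructions are built around the example of Black et al.\ \cite{Black25}. A \emph{core} on a set $U$ has two \emph{hubs}, chosen uniformly from $U$, which are adjacent to all other vertices of $U$. A fair bit $\beta$ decides whether the hubs are adjacent to each other. In any graph containing the core, the answer to a query $Q$ depends on $\beta$ only if $Q\cap U$ is exactly the pair of hubs. Otherwise $Q$ misses a hub or contains a common neighbor of the two.

A core on $V$ is planar and has no subdivision of $K_4$, and it forces $\Omega(n^2)$ queries in one round \cite{Black25,HP25}. Moreover, a star with an unknown center needs $\Omega(\log n)$ queries in any number of rounds, as each query has at most two possible answers. Theorem~\ref{thm:top} is thus optimal in both respects for planar graphs and for every constant $t\ge4$.

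To defeat more rounds, we keep the hubs hidden until the last one.

\begin{theorem}\label{thm:lbtwo}
Let $2\le d<n$. Every two-round randomized algorithm for GR on $d$-degenerate graphs needs $\Omega\big(d^2+(d^2n/\log n)^{4/7}\big)$ CC queries.
\end{theorem}
\begin{proof}
The bound $\Omega(d^2)$ holds for any number of rounds \cite[Theorem~21]{HP25}. Let $q=\lfloor\varepsilon(d^2n/\ln n)^{4/7}\rfloor$ for a small absolute constant $\varepsilon>0$. We may assume $q\ge d^2$, and we show that $q$ queries are not enough. Put
\[
N=\lceil10\sqrt q\,\rceil,\qquad p=\frac1{10\sqrt{qN}},\qquad\mu=\frac{pnd^2}{N^2}.
\]
Then $d\le N\le n/4$, since $q\le n^{12/7}$ and $n$ is large. Also $\mu=\Theta(d^2n/q^{7/4})$, so $\mu\ge360\ln n$ if $\varepsilon$ is small enough.

Place a core on a uniformly random set $U$ of $N$ vertices. Each vertex outside $U$ draws $d$ \emph{parents} from $U$ uniformly and independently, and is joined to them. Call the graph formed by these parent edges the \emph{mask}. The union $G$ of the mask and the core is $d$-degenerate. We show that the first round most likely receives the same answers as it would on the mask alone.

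Consider a first-round query $Q$ with $|Q|<pn$. The core has at most $2N$ edges, and each is a uniformly random pair. So $Q$ contains a core edge with probability at most $2Np^2$. Over all such queries, the probability is at most $2qNp^2=1/50$.

Now let $|Q|\ge pn$, and note that $pn\ge\mu$. By Hoeffding's inequality for sampling without replacement \cite{Hoeffding63}, $|Q\setminus U|\ge|Q|/2$ except with probability $\ee^{-|Q|/8}\le n^{-5}$. Fix such a set $U$ and distinct $u,v\in Q\cap U$. A vertex outside $U$ has $u$ among its first $\lfloor d/2\rfloor$ parents and $v$ among the others with probability at least $(d/(6N))^2$. Hence $u$ and $v$ have a common neighbor in $Q\setminus U$, except with probability $\ee^{-\mu/72}\le n^{-5}$. By a union bound, with probability $1-o(1)$ the mask connects $Q\cap U$ within every such query, and the core does not affect the answer.

Suppose then that the first round is answered according to the mask. This changes the success probability by at most $1/50+o(1)$. Given $U$ and the mask, the second-round queries are now fixed, while the hubs and $\beta$ are still uniform. Some query meets $U$ in exactly the hubs with probability at most $q/\binom N2\le1/45$. Otherwise the output does not depend on $\beta$. The success probability is thus at most $1/2+1/45+1/50+o(1)<2/3$.
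\end{proof}

With more rounds, small queries do reveal parts of the inner structure, and later rounds can exploit them. We account for this by giving away the vertices of all small queries.

\begin{theorem}\label{thm:lbmany}
Let $r\ge3$. Every $r$-round randomized algorithm for GR on $2$-degenerate graphs needs $\Omega\big(n^{1/(2r-2)}/(r\sqrt{\log n})\big)$ CC queries. The hidden constant is absolute.
\end{theorem}
\begin{proof}
Put $\lambda=\lceil64\ln n\rceil$. We rule out every integer $q\ge1$ with $100rq\sqrt{2\lambda}\le n^{1/(2r-2)}$ as the number of queries. Let $p=1/(100rq)$, and define
\[
n_r=\lceil20\sqrt q\,\rceil,\qquad n_{r-1}=\frac{\lambda n_r^2}p,\qquad n_i=\frac{\lambda n_{i+1}}{p^2}\quad(2\le i\le r-2),\qquad n_1=n.
\]
As $n_r^2\le441q\le2/p$, we have $\lambda n_2/p^2\le(2\lambda/p^2)^{r-1}\le n$. Thus $n_i\ge\lambda n_{i+1}/p^2$ for all $1\le i\le r-2$.

\emph{The distribution.} Choose a uniformly random chain $V=U_1\supset U_2\supset\dots\supset U_r$ with $|U_i|=n_i$. The \emph{level} of a vertex is the largest $i$ for which it lies in $U_i$. Each vertex of level $i<r$ draws two parents from $U_{i+1}$ uniformly and independently, and is joined to them. Finally, place a core on $U_r$. Deleting the vertices by increasing level, with the hubs last, shows that the graph is $2$-degenerate.

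\emph{A modified game.} A referee maintains a set $X$ of \emph{exposed} vertices, initially empty. By the start of round $i$, it has disclosed the following:
\begin{enumerate}
\item[(D1)] the sets $U_1,\dots,U_i$ and the parents of all vertices outside $U_i$;
\item[(D2)] the level of every exposed vertex and, for each of its parents, whether that parent is exposed and, if so, which vertex it is;
\item[(D3)] the fact that neither hub is exposed.
\end{enumerate}
Let $F=U_i\setminus X$ at this moment. In a round $i<r$, a query $Q$ is \emph{small} if $|Q\cap F|<pn_i$, and \emph{large} otherwise. The referee adds $Q\cap F$ to $X$ for every small query. It \emph{aborts} if a hub is now exposed, or if $|X\cap U_j|>n_j/2$ for some $j>i$. Otherwise it discloses (D1)--(D3) for round $i+1$. It answers the small queries correctly, and the large ones as if $U_{i+1}$ were a clique. In round $r$, it answers all queries correctly.

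The answers in a round $i<r$ are determined by what has been disclosed by the end of that round. Indeed, (D1) then gives all edges that are not inside $U_{i+1}$, which suffices for the large queries. A small query meets $U_{i+1}$ only in exposed vertices, and (D2) and (D3) give the edges among those.

\emph{The conditional distribution.} Condition on a history of disclosures that reaches the start of round $i$. Then $|F\cap U_j|\ge n_j/2$ for all $j\ge i$. Each newly exposed set was determined by earlier disclosures, so the input is uniform among those that agree with the current statements (D1)--(D3).

Consider any assignment of levels to $F$ that gives the sets $U_j$ their prescribed sizes, and count its completions. A vertex of $F$ of level $j<r$ has $n_{j+1}^2$ choices of parents. An undisclosed parent of an exposed vertex of level $j$ has $|U_{j+1}\setminus X|$ choices. The hubs have $\binom{|U_r\setminus X|}2$ choices, and $\beta$ has two. These choices do not constrain each other, and their total number is the same for every assignment. Hence the assignment of levels to $F$ is uniform. Given the levels, the parents of the vertices of $F$ are uniform and independent, the hubs are a uniform pair in $U_r\setminus X$, and $\beta$ is an independent fair bit.

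\emph{Aborting is unlikely.} Suppose that round $i<r$ has $q_i$ queries. Given the history, the newly exposed set is a fixed subset of $F$ of size at most $q_ipn_i\le2pq_i|F|$. In expectation, it therefore contains at most $2pq_in_j$ vertices of $U_j$ for each $j>i$, and at most $4pq_i$ hubs. Sum over the rounds and use $\sum_iq_i\le q$. By Markov's inequality, more than $n_j/2$ vertices of $U_j$ are exposed before round $j$ with probability at most $4pq$. A hub is exposed with probability at most $4pq$. So the referee aborts with probability at most $4pqr=1/25$.

\emph{Incorrect answers are unlikely.} Condition again on the history before a round $i<r$, and let $Q$ be a large query of that round. Put $A=(Q\cap F)\setminus U_{i+1}$ and $B=Q\cap U_{i+1}$. The answer is correct if $B$ is empty or lies in one component of $G[Q]$. We always have $|A|\ge pn_i-n_{i+1}\ge pn_i/2$. We claim that, except with probability $n^{-4}$, either $B$ is empty or
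\begin{equation}\label{eq:dense}
\frac{|A||B|}{n_{i+1}^2}\ge\frac\lambda8.
\end{equation}
For $i=r-1$, this follows from $|A|\ge\lambda n_r^2/2$. For $i\le r-2$, the number $|B\cap F|$ is hypergeometric with mean
\[
\frac{|Q\cap F|\,|U_{i+1}\cap F|}{|F|}\ge\frac{pn_{i+1}}2\ge\frac\lambda2.
\]
The Chernoff bound also holds for this distribution \cite{Hoeffding63}, so $|B|\ge pn_{i+1}/4$ except with probability $\ee^{-\lambda/16}\le n^{-4}$. The left side of~\eqref{eq:dense} is then at least $p^2n_i/(8n_{i+1})\ge\lambda/8$, as claimed.

Fix levels that satisfy~\eqref{eq:dense}, and split $B$ into parts of sizes $s$ and $|B|-s$ with $1\le s\le|B|/2$. The probability that no vertex of $A$ has a parent in each part is
\[
\left(1-\frac{2s(|B|-s)}{n_{i+1}^2}\right)^{|A|}\le\exp\left(-\frac{s|A||B|}{n_{i+1}^2}\right)\le n^{-8s}.
\]
There are at most $n^s$ such splits. Thus $B$ lies in one component except with probability $\sum_{s\ge1}n^{-7s}\le n^{-4}$. Over the whole game, some answer is incorrect with probability at most $2qn^{-4}=o(1)$.

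\emph{The last round.} Given a history that reaches round $r$, the final queries are fixed, and the hubs are a uniform pair among at least $10\sqrt q$ vertices. Some query meets $U_r$ in exactly this pair with probability at most $1/45$. Otherwise the output does not depend on $\beta$.

Unless the referee aborts or answers incorrectly, the modified game coincides with the real one. The success probability is therefore at most $1/2+1/45+1/25+o(1)<2/3$.
\end{proof}

\begin{corollary}\label{cor:rounds}
For every constant $d\ge2$, a randomized algorithm solves GR on $d$-degenerate graphs with $\log^{\OO(1)}n$ CC queries in $\OO(\log n/\log\log n)$ rounds. Every randomized algorithm with $\log^{\OO(1)}n$ CC queries needs $\Omega(\log n/\log\log n)$ rounds on these graphs.
\end{corollary}
\begin{proof}
For the upper bound, take $r=\lceil\log n/\log\log n\rceil$ in Theorem~\ref{thm:many}. For the lower bound, we may assume $3\le r\le\log n$. Theorem~\ref{thm:lbmany} then gives $n^{1/(2r-2)}\le\log^{\OO(1)}n$, and the claim follows by taking logarithms.
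\end{proof}

\section{Conclusions}

We determined, up to polylogarithmic factors, how many CC queries a randomized algorithm needs to reconstruct a graph of bounded degeneracy in any given number of rounds. Graph classes that look alike under unlimited adaptivity turn out to behave very differently. An excluded topological minor allows a logarithmic number of queries in two rounds, while degeneracy two can force nearly logarithmically many rounds for any polylogarithmic number of queries.

Three questions remain. For $r\ge3$, our bounds match only for constant $d$, and we do not know the exponents when $d$ grows polynomially with $n$. All our algorithms are randomized, and the deterministic trade-off may be different. Finally, Theorem~\ref{thm:top} gives a sufficient condition for reconstruction in two rounds with polylogarithmically many queries. It would be interesting to characterize the subgraph-closed classes with this property.

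\end{document}
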